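# Isoperimetric Formulation of the BCM Theory for a Saturating Neuron: Minimum Density Cuts, Limit Laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

We identify the statistical procedure performed by the nonlinear BCM neuron of Intrator and Cooper when its bias is plastic and its response is nonnegative and saturates at a level $s>1$. The inputs are independent samples from any positive, smooth, rapidly decreasing density in two or more dimensions. No cluster model or linear independence is assumed. From every initial state off a single curve, the averaged equation drives the weights to infinity like $t^{1/3}$. The neuron becomes a hyperplane classifier that fires on the fraction $2/(3s)$ of its inputs. Among such hyperplanes it descends an explicit projection index, the normalized probability density on the hyperplane. The on-line rule, with a constant learning rate and a running-average threshold, becomes such a classifier with probability tending to one as the rate tends to zero. Its hyperplane then obeys an almost sure ergodic theorem in logarithmic time. If the critical points of the index are nondegenerate, the limit law concentrates on local minima for small rates. With suitably tuned synaptic noise it concentrates on global minima, and nondegeneracy is not needed.

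*Keywords:* unsupervised learning, projection pursuit, minimum density hyperplane, stochastic approximation.

# 1 Introduction

The theory of Bienenstock, Cooper and Munro (1982; BCM) explains cortical selectivity by a synaptic rule with a sliding modification threshold. Intrator and Cooper (1992) derived a version of the rule from an objective function. They proposed that the neuron performs exploratory projection pursuit, searching for directions in which its input is multimodal. For this purpose they gave it a sigmoidal response and a modifiable bias. Their fixed point analysis, however, concerns the linear neuron, and their selectivity theorem requires linearly independent patterns. The linear neuron measures skewness, which is a different property from multimodality. What the nonlinear neuron computes in a general environment has, to our knowledge, remained open.

In this paper we answer the question for a nonnegative response saturating at $s>1$, in every environment with a positive, smooth, rapidly decreasing density. The neuron has no stable fixed point, and its weights diverge. The divergence turns it into a solver of an isoperimetric problem: among the half-spaces of probability $2/(3s)$, it seeks one whose boundary carries little density. A sufficiently low value of this index implies that the projection is multimodal.

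We prove this for the averaged equation and for the rule that sees one input at a time, with constant rates. In the on-line rule the growth of the weights narrows the transition region of the sigmoid and slows the rotation of the hyperplane. These effects balance so that drift and fluctuation remain of the same order forever, and the hyperplane has a nondegenerate limit law. We determine this law through an elliptic equation. When the critical points of the index are nondegenerate, small learning rates concentrate it on local minima, and we bound how far above the global minimum these can lie. Apart from the description of the basin of attraction, the on-line results hold for a class of rules that need not have an objective function.

Section 2 reviews the model and earlier work. Section 3 introduces the projection index, and Section 4 formulates the learning rule at high gain. Section 5 contains the main theorems, whose convergence proofs are given in Appendix A. Section 6 applies them to several environments, including the two-cluster example that motivated Intrator and Cooper.

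# 2 Review of the Nonlinear BCM Neuron

## 2.1 The Model

The inputs $x_1,x_2,\ldots$ are independent copies of a vector $x\in R^n$, $n\ge2$. Throughout the paper the density $f$ of $x$ is strictly positive and of Schwartz class, that is, all its derivatives decrease faster than any power. This includes every bounded distribution of patterns with independent nondegenerate Gaussian noise added.

Write $z=(x,1)$ and $w=(m,\beta)$, where $m$ is the synaptic weight vector and $\beta$ is the bias. The response is $c=\sigma(u)$, with $u=w\cdot z$. We assume that $\sigma'$ is positive and of Schwartz class, that $\sigma(-\infty)=0$, and that $\sigma(\infty)=s>1$. The logistic function $s/(1+e^{-u})$ is an example.

With $\theta=E[c^2]$, the risk and the averaged equation of Intrator and Cooper (1992, Section 4.2) are

$$R(w)=-\tfrac13E[c^3]+\tfrac14\theta^2,\qquad \dot w=-\nabla R=E[c(c-\theta)\sigma'(u)z].\tag{2.1}$$

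In the on-line rule the threshold is a running average. With $u_k=w_k\cdot z_{k+1}$ and $c_k=\sigma(u_k)$,

$$\begin{aligned}w_{k+1}&=w_k+\mu\,c_k(c_k-\Theta_k)\sigma'(u_k)\,(z_{k+1}+\nu\zeta_{k+1}),\\ \Theta_{k+1}&=(1-\lambda)\Theta_k+\lambda c_k^2 .\end{aligned}\tag{2.2}$$

Here $\mu>0$ and $\lambda\in(0,1]$ are constants, and $\Theta_0\in[0,s^2]$. The $\zeta_k$ are independent standard Gaussian vectors, independent of the inputs, which model optional noise in synaptic modification. The usual rule has $\nu=0$.

## 2.2 Earlier Analyses

For linearly independent patterns, the stable fixed points of the linear neuron respond to exactly one pattern (Intrator and Cooper, 1992). Castellani et al. (1999) extended the calculation of these fixed points to nonlinear neurons with lateral connections. Lawlor and Zucker (2014) obtained selectivity to mixture means with a modified rule that uses triplets of inputs. Udeigwe et al. (2017) showed that a slow threshold can make the linear neuron oscillate. Related nonlinear Hebbian rules have been connected with sparse coding (Brito and Gerstner, 2016) and with eigenvectors of moment tensors (Ocker and Buice, 2021).

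For a bounded response, Echeveste and Gros (2014) observed runaway synaptic growth in simulations of the BCM rule. We prove such growth for (2.1) and (2.2) and determine what is learned during it. In supervised learning, the direction of diverging weights has been studied since Soudry et al. (2018).

# 3 A Projection Index for Multimodality

Consider first the linear neuron. Write its response as $c=rY+b$, where $Y$ is the standardized projection of the input. Then

$$R=-\tfrac13\big(r^3E[Y^3]+3r^2b+b^3\big)+\tfrac14(r^2+b^2)^2 .$$

The direction enters only through the skewness $E[Y^3]$. In a centrally symmetric environment all directions therefore have the same optimal risk, however well the clusters are separated.

We now define the index that will replace skewness. For $m\ne0$ put

$$P(w)=\Pr(w\cdot z>0),\qquad J(w)=E[\delta(w\cdot z)],\qquad A(w)=E[zz^T\delta(w\cdot z)].$$

Here $E[G(z)\delta(w\cdot z-t)]$ means $|m|^{-1}$ times the surface integral of $Gf$ over $\{w\cdot z=t\}$. For polynomial $G$ this is smooth in $(w,t)$. Its $t$-derivatives are bounded in $t$, uniformly on compact subsets of $\{m\neq0\}$. Both facts follow by solving the equation of the hyperplane for one coordinate and differentiating under the integral.

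The functions $P,J,A$ are homogeneous of degrees $0,-1,-1$. Also $A(w)w=0$ and $\nabla P=E[z\,\delta(w\cdot z)]$. The last coordinate of $\nabla P$ is $J>0$. We write $\rho=|w|$ and $\omega=w/\rho$. The function $P$ is continuous on the whole unit sphere, with values $0$ and $1$ at the two points where $m=0$.

For $0<q<1$ define the set of *cuts of mass $q$*,

$$M=\{\omega:\ |\omega|=1,\ P(\omega)=q\}.$$

For each unit vector $e\in R^n$ there is exactly one $b$ with $\Pr(e\cdot x>b)=q$. Thus $M$ is diffeomorphic to the sphere $S^{n-1}$. If $f_e$ is the density of $e\cdot x$, the corresponding cut and its index are

$$\omega=\frac{(e,-b)}{\sqrt{1+b^2}},\qquad J(\omega)=\sqrt{1+b^2}\;f_e(b).\tag{3.1}$$

The number $f_e(b)$ is the integral of $f$ over the boundary of the half-space. The factor $\sqrt{1+b^2}$ appears because the bias is part of the weight vector.

The density on a hyperplane was proposed as a clustering criterion by Ben-David et al. (2009), and developed into a projection pursuit method by Pavlidis et al. (2016). Hofmeyr (2021) gave an on-line algorithm for its stationary points, using a kernel, a balancing penalty, and prescribed decreasing bandwidths and step sizes. Rule (2.2) is supplied with no such schedules.

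**Proposition 3.1** *If $f_e$ is unimodal, then the cut (3.1) satisfies*

$$J(\omega)\ge\frac{\min(q,1-q)^{3/2}}{\sqrt{12\,\mathrm{Var}(e\cdot x)}}.$$

*Proof* On one side of $b$ we have $f_e\le f_e(b)$. Let $q'\in\{q,1-q\}$ be the mass of that side. The conditional density there is at most $f_e(b)/q'$. A density bounded by $h$ has variance at least $1/(12h^2)$. Hence $\mathrm{Var}(e\cdot x)\ge q'^3/(12f_e(b)^2)$, and $J(\omega)\ge f_e(b)$. ◇

# 4 Formulation of the Rule at High Gain

## 4.1 The Risk as a Double Well

Completing the square in (2.1) gives

$$R+\frac{s^2}9=\frac13E[c^2(s-c)]+\frac14\Big(\theta-\frac{2s}3\Big)^2.\tag{4.1}$$

The first term favors the two responses $0$ and $s$. For such a binary response $\theta=s^2P$, so the second term favors $P=2/(3s)$. The remaining cost comes from inputs in the transition region of the sigmoid, whose probability is asymptotically proportional to $J(w)$.

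The passage from a double well to a perimeter is familiar in the theory of phase transitions (Modica, 1987). The sliding threshold plays the part of the nonlocal term in mass-conserving reaction-diffusion equations (Rubinstein and Sternberg, 1992). Identity (4.1) suggests the result, but it does not determine the dynamics.

## 4.2 Extension to Other Modification Rules

Consider the more general rule

$$w_{k+1}=w_k+\mu\,\psi(u_k,\xi_k)(z_{k+1}+\nu\zeta_{k+1}),\qquad \xi_{k+1}=(1-\lambda)\xi_k+\lambda h(u_k),\tag{4.2}$$

with $\xi_0\in[0,1]$. We assume that $\psi$ is a polynomial in $\xi$ whose coefficients are Schwartz functions of $u$. We also assume that $0\le h\le1$ and that $h-1_{\{u>0\}}$ is integrable. Define the polynomials

$$\alpha_0(\xi)=\int\psi\,du,\qquad\alpha_1(\xi)=\int u\psi\,du,\qquad\alpha_2(\xi)=\int\psi^2du .$$

Let $\langle\cdot\rangle_p$ denote the stationary average for the Markov operator

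$$\mathcal T_p\alpha(\xi)=p\,\alpha\big((1-\lambda)\xi+\lambda\big)+(1-p)\,\alpha\big((1-\lambda)\xi\big).$$

This operator describes the running average of a binary neuron that fires with probability $p$. Put $F(p)=\langle\alpha_0\rangle_p$. We call the rule *admissible with mass* $q\in(0,1)$ if

$$F(q)=0,\qquad F'(q)<0,\qquad \kappa:=\langle\alpha_1\rangle_q>0.\tag{4.3}$$

In that case $\gamma:=\frac12\langle\alpha_2\rangle_q$ is also positive.

Rule (2.2) has $h=\sigma^2/s^2$ and $\psi=\sigma(\sigma-s^2\xi)\sigma'$, so that $F(p)=s^3/3-s^4p/2$. At the zero of $F$ we have $\langle\psi\rangle_q=-\frac13(\sigma^2(s-\sigma))'$. Integration by parts shows that the rule is admissible, with

$$q=\frac2{3s},\qquad\kappa=\frac13\int\sigma^2(s-\sigma)\,du.\tag{4.4}$$

There are other familiar examples.

* The original BCM threshold is the square of the mean response. It corresponds to $h=\sigma/s$ and $\psi=\sigma(\sigma-s^2\xi^2)\sigma'$. The constant $\kappa$ is unchanged, and $q$ solves
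$$q^2+\frac{\lambda}{2-\lambda}\,q(1-q)=\frac2{3s}.\tag{4.5}$$
* Let $S(u)=1/(1+e^{-u})$. Entropy minimization (Grandvalet and Bengio, 2005), with a quadratic balancing penalty of strength $K>0$, has $h=S$ and $\psi=(u-K(\xi-q))S'$. Here $F(p)=-K(p-q)$ and $\kappa=\int u^2S'du$.

## 4.3 Expansion of the Mean Modification

**Lemma 4.1** *Let $g$ be a Schwartz function and let $\delta>0$. Uniformly for $\rho\ge1$ and $\delta\le P(w)\le1-\delta$,*

$$\begin{aligned}E[g(u)z]&=\Big(\int g\Big)\nabla P(w)-\Big(\int ug\Big)\nabla J(w)+O(\rho^{-3}),\\ E[g(u)zz^T]&=\Big(\int g\Big)A(w)+O(\rho^{-2}),\\ E[g(u)]&=\Big(\int g\Big)J(w)+O(\rho^{-2}).\end{aligned}$$

*If $g$ is merely integrable, then $E[|g(u)||z|^j]=O(\rho^{-1})$ for every $j\ge0$.*

*Proof* For a polynomial $G$ put $H_G(t)=E[G(z)\delta(\omega\cdot z-t)]$. Then

$$E[g(u)G(z)]=\rho^{-1}\int g(u)H_G(u/\rho)\,du .$$

The directions $\omega$ range over a compact subset of $\{m\ne0\}$, so $H_G$ and its derivatives are uniformly bounded. This gives the last assertion. For the others, expand $H_G$ at $0$. When $G=z$ we have $H_G(t)=\nabla_w\Pr(w\cdot z>t)$ at $w=\omega$. Hence $H_G(0)=\nabla P(\omega)$ and $H_G'(0)=-\nabla J(\omega)$. Homogeneity completes the proof. ◇

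## 4.4 The Limiting Operator

The leading term of the mean modification points along $\nabla P$. We remove it by a projection, following the idea of Katzenberger (1991). For $0<P(w)<1$, let $\Pi w$ be the point at which the gradient line of $P$ through $\omega$ meets $M$. This map is smooth, since $\nabla P$ is tangent to the sphere and does not vanish. For $g\in C^\infty(M)$ put $\tilde g=g\circ\Pi$. Then $\tilde g$ is homogeneous of degree $0$ and $\nabla P\cdot\nabla\tilde g=0$.

With $A_\nu=A+\nu^2JI$, define on $M$

$$Lg=-\kappa\,\nabla_MJ\cdot\nabla_Mg+\mu\gamma\,\mathrm{tr}(A_\nu\nabla^2\tilde g).\tag{4.6}$$

A tangent vector $v$ of $M$ is orthogonal to $\omega$ and to $\nabla P$. Therefore $v^TAv=J\,\Sigma(v)$, where

$$\Sigma(v)=\mathrm{Var}(v\cdot z\mid\omega\cdot z=0).$$

The form $\Sigma$ is positive definite because $f>0$. At points of $M$ the derivative of $\Pi$ is the orthogonal projection onto the tangent space. Thus $L$ is elliptic, with second order coefficients $\mu\gamma J(\Sigma+\nu^2I)$ and no term of order zero.

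Since $M$ is compact and connected, elliptic regularity, the Fredholm alternative and the strong maximum principle give exactly one probability measure $\pi_{\mu,\nu}$ such that

$$\int Lg\,d\pi_{\mu,\nu}=0\quad\text{for all }g\in C^\infty(M).\tag{4.7}$$

It has a smooth positive density.

# 5 Analysis of the Limiting Behavior

The assumptions of Section 2.1 are in force throughout.

## 5.1 The Averaged Equation

**Proposition 5.1** *The only fixed point of (2.1) is $w^\circ=(0,\sigma^{-1}(1))$. It is a hyperbolic saddle, and its stable manifold $\mathcal Z$ is a curve.*

*Proof* At a fixed point $E[c(c-\theta)\sigma'(u)]=0$, so $0<\theta<s$. Let $u_\theta=\sigma^{-1}(\theta)$. Since $u-u_\theta$ is a linear function of $z$,

$$E[c\,\sigma'(u)(c-\theta)(u-u_\theta)]=0 .$$

The integrand is positive unless $u=u_\theta$. Hence $m=0$ and $c=\theta=c^2$, which gives $c=1$. At this point

$$-v^T\nabla^2R\,v=\sigma'(\beta)^2\big\{\mathrm{Var}(v\cdot z)-(E[v\cdot z])^2\big\}.$$

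This form has $n$ positive eigenvalues and one negative eigenvalue. ◇

**Theorem 5.1** *Let $w(t)$ solve (2.1) with $w(0)\notin\mathcal Z$, and let $q,\kappa$ be given by (4.4). Then $P(w(t))\to q$, and every limit point of $\omega(t)$ is a critical point of $J$ on $M$. Moreover $J(\omega(t))$ has a limit $J_\infty>0$, and*

$$|w(t)|^3/t\to3\kappa J_\infty .$$

The proof is in Appendix A.1. It shows that in the time $\tau=\int\rho^{-3}dt$, the cut $\Pi w$ follows the field $-\kappa\nabla_MJ$ up to an integrable error.

## 5.2 The On-line Rule

Put $\epsilon=\mu(1+\nu^2)$, and let $\mathcal S$ be the event that $|w_k|\to\infty$ and $P(w_k)\to q$. On $\mathcal S$ the BCM response becomes binary, since $E|\sigma(u)-s1_{\{u>0\}}|=O(1/\rho)$ by Lemma 4.1. We measure time by

$$\tau_K=\sum_{k<K}|w_k|^{-3},$$

discarding finitely many initial terms where necessary.

**Theorem 5.2** *Consider an admissible rule (4.2), with fixed $\lambda\in(0,1]$ and any $\mu>0$, $\nu\ge0$.*

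*(a) For every $\epsilon_0$ there is a constant $C$ such that, whenever $\epsilon\le\epsilon_0$ and $w_0\neq0$,*

$$\Pr(\mathcal S)\ge1-C\big\{(P(w_0)-q)^4+|w_0|^{-1/2}\big\}.$$

*(b) For the BCM rule (2.2) and every fixed $w_0\notin\mathcal Z$, $\Pr(\mathcal S)\to1$ as $\epsilon\to0$.*

*(c) Almost surely on $\mathcal S$, the time $\tau_K$ is of exact order $\log|w_K|$, and for every continuous $g$ on the unit sphere*

$$\frac1{\tau_K}\sum_{k<K}|w_k|^{-3}g(\omega_k)\longrightarrow\int_Mg\,d\pi_{\mu,\nu}.$$

*(d) If $\nu=0$, then almost surely on $\mathcal S$,*

$$|w_K|^3=3\mu\sum_{k<K}\big\{\kappa J(\omega_k)+\mu\gamma\,\mathrm{tr}A(\omega_k)\big\}+o(K).$$

The proof is in Appendices A.2 and A.3. For $\nu=0$, part (d) shows that $|w_k|$ is of order $k^{1/3}$, so the weights in the average (c) are comparable to $1/k$. The limit in (c) does not depend on the initial state.

## 5.3 Selection Among the Critical Points

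We use a theorem of Freidlin and Wentzell (2012, Chapter 6, Section 4), in the following form for the operator (4.6). Suppose that the critical set of $J$ on $M$ is a finite union of disjoint compact connected submanifolds $K_i$, possibly points. Give a path $\varphi$ in $M$ the action

$$I(\varphi)=\frac1{4\kappa}\int\frac{(\dot\varphi+\kappa\nabla_MJ)^T(\Sigma+\nu^2I)^{-1}(\dot\varphi+\kappa\nabla_MJ)}{J}\,dt .$$

Call $K_i$ *stable* if, for each point outside it, the infimum of the actions of paths from $K_i$ to that point is positive. Let $V(i,j)$ be the infimum over paths from $K_i$ to $K_j$. For stable $K_i$, let $W_i$ be the least sum of $V$ over the edges of a spanning tree of the stable sets, directed toward $i$. The theorem says that, as $\mu\to0$ with $\nu$ fixed, $\pi_{\mu,\nu}$ concentrates on the stable sets with smallest $W_i$.

Let $\chi_-$ and $\chi_+$ be the smallest and largest eigenvalues of $\Sigma+\nu^2I$ over $M$. Let $I^0,V^0,W^0$ be defined with the identity in place of this matrix. Then

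$$\frac{I^0}{\chi_+}\le I\le\frac{I^0}{\chi_-},\qquad I^0(\varphi)\ge\frac12\int\frac{|\dot\varphi||\nabla_MJ|+\dot\varphi\cdot\nabla_MJ}{J}\,dt.\tag{5.1}$$

Motion within $K_i$ costs arbitrarily little. By (5.1), a loop from $K_i$ that leaves a given neighborhood of it has action bounded away from zero. Thus the $K_i$ are equivalence classes, as the cited theorem requires. Inequality (5.1) also shows that a strict local minimum is stable. A critical set from which a descending gradient line issues is not stable.

**Theorem 5.3** *Suppose that the rule is admissible and that the critical points of $J$ on $M$ are nondegenerate. Let $\omega^{(1)},\ldots,\omega^{(N)}$ be the local minima, with $\omega^{(1)}$ a global one, and put $d_j=\log(\max_MJ/J(\omega^{(j)}))$. As $\mu\to0$ with $\nu\geq0$ fixed, $\pi_{\mu,\nu}$ concentrates on local minima $\omega^{(i)}$ that satisfy*

$$\log\frac{J(\omega^{(i)})}{\min_MJ}\le\Big(\frac{\chi_+}{\chi_-}-1\Big)\sum_{j\ge2}d_j .$$

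*Proof* The stable sets are the local minima. The value of $I^0$ on a path exceeds its value on the reversed path by the increment of $\log J$. Hence $V^0(j,l)-V^0(l,j)=d_j-d_l$. Reversing the route between $i$ and $1$ in a spanning tree gives

$$W_i^0=W_1^0+d_1-d_i .$$

The closures of the basins of the minima cover the connected manifold $M$. The graph joining $j$ and $l$ when these closures meet is therefore connected. For such a pair, ascend a gradient line from $\omega^{(j)}$ almost to a common boundary point, cross into the other basin, and descend. This shows that $V^0(j,l)\le d_j$, and so $W_1^0\le\sum_{j\ge2}d_j$.

If $i$ minimizes $W$, then (5.1) gives $W_i^0/\chi_+\le W_i\le W_1\le W_1^0/\chi_-$. Thus $d_1-d_i\le(\chi_+/\chi_--1)W_1^0$, which proves the claim. ◇

The gap from global optimality is due to the variation of the input noise with direction and position. That such variation changes the effective potential of a learning rule was noted by Leen and Moody (1993). Isotropic synaptic noise removes it.

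**Theorem 5.4** *For an admissible rule, let $\nu\to\infty$ with $\mu\nu^2=T>0$ fixed. Then $\pi_{\mu,\nu}$ converges weakly to the law on $M$ with density proportional to*

$$|\nabla P|^{-1}J^{-1-\kappa/(\gamma T)}.\tag{5.2}$$

*Consequently, for rule (2.2), any $w_0\notin\mathcal Z$ and any $\eta>0$, there are constants $\mu,\nu$ with the following property. With probability at least $1-\eta$, the inequality $J(\omega_k)<\min_MJ+\eta$ holds asymptotically for at least a fraction $1-\eta$ of the time $\tau$.*

*Proof* The operator $L$ tends to $L_Tg=-\kappa\nabla_MJ\cdot\nabla_Mg+\gamma TJ\,\mathrm{tr}\nabla^2\tilde g$. Since $\tilde g$ is homogeneous of degree $0$, the trace is its spherical Laplacian. In the coordinates $(P,\Pi)$, the metric of the sphere is $|\nabla P|^{-2}dP^2$ plus the metric of the level set, and $\tilde g$ does not depend on $P$. Hence on $M$

$$\mathrm{tr}\nabla^2\tilde g=|\nabla P|\,\mathrm{div}_M\big(|\nabla P|^{-1}\nabla_Mg\big).$$

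With $\varpi=|\nabla P|^{-1}J^{-\kappa/(\gamma T)}$ this gives $L_Tg=\gamma TJ\varpi^{-1}\mathrm{div}_M(\varpi\nabla_Mg)$. The unique probability measure annihilating the range of $L_T$ has density proportional to $\varpi/J$. By (4.7), every weak limit of $\pi_{\mu,\nu}$ is this measure.

As $T\to0$, the law (5.2) concentrates on the global minima of $J$. Choose $T$ small and then $\nu\ge1$ large. Since $\epsilon\le2T$, parts (b) and (c) of Theorem 5.2 give the last assertion. ◇

Let $v_{\max}$ be the largest variance of a projection $e\cdot x$. Suppose that some cut of mass $q$ has index below $\min(q,1-q)^{3/2}/\sqrt{12v_{\max}}$. Then, for small $\eta$, Proposition 3.1 shows that the projections selected in Theorem 5.4 are multimodal.

# 6 Application to Various Environments

In this section we use rule (2.2) with $\nu=0$, so the only randomness is that of the inputs.

## 6.1 Gaussian Noise

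Let $x$ be centered Gaussian with covariance $C$. If $t_q$ is the upper $q$-quantile of the standard normal law, then (3.1) gives

$$J=(2\pi)^{-1/2}\exp(-t_q^2/2)\sqrt{t_q^2+1/(e^TCe)} .$$

When the eigenvalues of $C$ are distinct, Theorem 5.3 shows that the first principal component is selected as $\mu\to0$. When $C$ is scalar, as in the simplest model of binocular deprivation, symmetry makes $\pi_{\mu,0}$ uniform. The neuron then visits all directions equally.

## 6.2 Two Sphered Clusters

Consider an equal mixture of two Gaussians with distinct means and a common covariance. After sphering, its components have means $\pm v$ and covariance $I-vv^T$, where $0<|v|<1$. All projections now have the same first three moments.

**Proposition 6.1** *Let $s=4/3$. In every dimension $n\geq2$ and for every such $v$, the law $\pi_{\mu,0}$ concentrates as $\mu\to0$ on the Bayes boundary $v\cdot x=0$.*

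*Proof* Here $q=1/2$ and $M=\{\beta=0\}$. With $B=(e\cdot v)^2$,

$$J=\frac{\exp\{-B/(2(1-B))\}}{\sqrt{2\pi(1-B)}},\qquad\frac{d\log J}{dB}=-\frac B{2(1-B)^2}.$$

The critical set consists of the strict minima $e=\pm v/|v|$ and the equator $B=0$. Descending gradient lines issue from the equator, so it is not stable. The theorem of Freidlin and Wentzell gives the result. ◇

## 6.3 Two Elongated Clusters

Figure 2 of Intrator and Cooper (1992) shows two clusters that are separated along one axis, while the variance is larger along the other. To model it, let $x=(\pm1+aN_1,\ rN_2)$. The sign is fair, $N_1,N_2$ are standard normal, and all three are independent. Assume $0<a<1$ and $r^2>2$.

**Proposition 6.2** *Let $s=4/3$. The direction of largest variance is a strict local minimum of $J$ on $M$. Nevertheless, if $(1-a^2)\log(1+a^{-2})>r^2$, then $\pi_{\mu,0}$ concentrates as $\mu\to0$ on the separating directions $e=(\pm1,0)$.*

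*Proof* The manifold $M$ is the circle $e=(\cos\vartheta,\sin\vartheta)$, $\beta=0$. Put $t=\cos^2\vartheta$ and $D=a^2t+r^2(1-t)$. Then $J=(2\pi D)^{-1/2}\exp(-t/(2D))$.

Conditionally on $e\cdot x=0$, the clusters have equal weights. Along this line they have variance $a^2r^2/D$ and means $\pm r^2\sin\vartheta/D$. Thus

$$\frac{d\log J}{dt}=\frac{(r^2-a^2)D-r^2}{2D^2},\qquad\Sigma=\frac{r^2\big(a^2D+r^2(1-t)\big)}{D^2}.$$

The first expression is positive at $t=0$, which proves the first claim.

The stationary current of $L$ is constant on the circle, and reflection symmetry makes it zero. Integrating the resulting first order equation shows that the density of $\pi_{\mu,0}$ is proportional to $k(\vartheta)\exp(-\kappa V/(\mu\gamma))$. Here $k$ is positive, continuous and independent of $\mu$, and $dV=d\log J/\Sigma$.

The numerator $(r^2-a^2)D-r^2$ decreases strictly in $t$, so $V$ is minimized only at $t=0$ or $t=1$. Using $D\le a^2+r^2(1-t)$ and $D\le r^2$, we obtain

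$$\frac{dV}{dt}\le\frac12-\frac{1-a^2}{2r^2(a^2+1-t)} .$$

Under the stated condition the integral of the right side over $[0,1]$ is negative. Hence $V(1)<V(0)$. ◇

# 7 Discussion

We have given a precise form to the proposal that a nonlinear BCM neuron searches for multimodality. With a nonnegative saturating response and a plastic bias, the sliding threshold fixes the probability of firing. Growth of the weights sharpens the response, and the remaining dynamics lowers the density on the decision boundary. Skewness plays no part in the limiting index.

Intrator and Cooper closed by asking whether the threshold is the mean of the squared response or the square of the mean response. In the present regime the two choices lead to the same index but to different firing probabilities. The first gives $2/(3s)$ for every $\lambda$. By (4.5), the second gives approximately $\sqrt{2/(3s)}$ for small $\lambda$. Neither value depends on the environment.

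The results have several limits. The mass of the cut is set by the neuron, so a gap at a different quantile need not be found. The limit law is reached in logarithmic time, and we do not bound the dependence of the constants on the dimension. We have not shown that $\Pr(\mathcal S)=1$ at a fixed learning rate. Responses that take negative values and bounded synapses are not covered.

# Appendix

# A Convergence Proofs

We write $y=P(w)-q$. The positive constants $c_0$ and $C$ may change from line to line.

## A.1 The Deterministic Equation

*Proof of Theorem 5.1* The gradient of $R$ is bounded and Lipschitz, so the solution exists for all time. Since $R$ is bounded and decreases along it, every finite limit point is a fixed point. If $w^\circ$ were a limit point, the solution would converge to it. Otherwise it would cross a small sphere around $w^\circ$ at arbitrarily late times and have a second limit point. As $w(0)\notin\mathcal Z$, we conclude that $\rho\to\infty$.

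Next we show that $\theta$ stays away from $0$ and $s^2$. As $\theta\to0$ we have $R\to0$, and by Jensen's inequality

$$R\le-\tfrac13\theta^{3/2}+\tfrac14\theta^2<0 .$$

As $\theta\to s^2$ we have $R\to R_1=-s^3/3+s^4/4$. Since $s^3-c^3\le\frac{3s}2(s^2-c^2)$ and $s>1$,

$$R-R_1\le-\tfrac12s(s-1)(s^2-\theta)+\tfrac14(s^2-\theta)^2<0 .$$

In either case $R$ would approach its limit strictly from below along a sequence of times tending to infinity. This is impossible for a nonincreasing function.

If $\omega(t_j)\to\bar\omega$ with $t_j\to\infty$, then $\theta(t_j)\to s^2P(\bar\omega)$ by dominated convergence. Hence $P(w(t))$ eventually lies in a compact subset of $(0,1)$, and Lemma 4.1 applies. With $\xi=\theta/s^2=P+O(\rho^{-1})$, it gives

$$\dot w=\alpha_0(\xi)\nabla P-\alpha_1(\xi)\nabla J+O(\rho^{-3}),\tag{A.1}$$

where $\alpha_0(\xi)=-\frac12s^4y+O(\rho^{-1})$ and $\alpha_1(\xi)=\kappa+O(|y|+\rho^{-1})$. Since $|\nabla P|\ge c_0/\rho$, for almost all large $t$

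$$\frac d{dt}|y|\le-c_0\rho^{-2}|y|+C\rho^{-3}.\tag{A.2}$$

The derivative $d\rho^2/dt=2E[u\psi]$ is bounded, so $\int\rho^{-2}dt=\infty$. Together with $\rho\to\infty$, inequality (A.2) now gives $y\to0$.

By homogeneity, $w\cdot\nabla P=0$ and $w\cdot\nabla J=-J$. Thus (A.1) implies

$$\frac d{dt}\rho^3=3\kappa J(\omega)+o(1).\tag{A.3}$$

So $\rho$ is eventually increasing and of order $t^{1/3}$. In particular $\tau=\int\rho^{-3}dt\to\infty$, while $\int\rho^{-4}dt<\infty$. From (A.2),

$$\frac d{dt}\frac{|y|}\rho\le-c_0\rho^{-3}|y|+C\rho^{-4}.$$

It follows that $\int(|y|+\rho^{-1})\,d\tau<\infty$.

Finally, $\Pi$ is constant along $\nabla P$, so (A.1) yields

$$\frac d{d\tau}\Pi w=-\kappa\nabla_MJ(\Pi w)+O(|y|+\rho^{-1}).$$

The error is integrable. Therefore $J(\Pi w)$ converges and $\int|\nabla_MJ(\Pi w)|^2d\tau<\infty$. The integrand is Lipschitz in $\tau$, so it tends to zero. Since $|\omega-\Pi w|=O(|y|)$, the assertions about $\omega$ follow. Equation (A.3) gives the growth law. ◇

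## A.2 One Step of the Random Equation

Fix an admissible rule and suppose $\epsilon\le\epsilon_0$. In this subsection and in the proof of Theorem 5.2(a), constants may depend on $\epsilon_0$, but not otherwise on $\mu$ or $\nu$.

By (4.3), choose $\delta<\min(q,1-q)$ so that on the cone $\mathcal C=\{|y|\le\delta\}$,

$$yF(P)\le-c_0y^2,\qquad\langle\alpha_1\rangle_P\ge\kappa/2 .$$

We write $E_k$ for expectation given the past, and $\Delta$ for the increment from $k$ to $k+1$. For a function $G(w)$ put

$$G_0=\nabla P\cdot\nabla G,\qquad G_1=-\nabla J\cdot\nabla G,\qquad G_2=\frac\mu2\,\mathrm{tr}(A_\nu\nabla^2G),$$

and let $\mathcal LG=\sum_{i=0}^2\langle\alpha_i\rangle_PG_i$.

The fluctuations of $\xi_k$ do not decay. We remove them with a perturbed test function (see Kushner and Yin, 2003).

**Lemma A.1** *Let $G$ be smooth on $R^{n+1}$, with $\nabla G$ homogeneous of degree $d-1$ for $\rho\ge1$. For every $\rho_1\ge2$ there is a function $\Gamma(w,\xi)$, vanishing for $\rho\le\rho_1/2$, such that $\hat G=G+\mu\Gamma$ satisfies*

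$$E_k\Delta\hat G=\mu\big\{\mathcal LG+O(\rho^{-1}|G_0|+\rho^{d-4})\big\},\qquad E_k(\Delta\hat G)^2=O(\rho^{2d-3})$$

*whenever $w_k\in\mathcal C$ and $\rho_k\ge\rho_1$. Everywhere $|\Gamma|\le C(1+\rho)^{d-2}$, with $C$ independent of $\rho_1$. If $G$ is radial, the exponent $d-2$ can be replaced by $d-3$.*

*Proof* Lemma 4.1 and the bound on $\epsilon$ give

$$\begin{aligned}E_k\Delta w&=\mu\{\alpha_0(\xi)\nabla P-\alpha_1(\xi)\nabla J+O(\rho^{-3})\},\\ E_k[\Delta w\,\Delta w^T]&=\mu^2\alpha_2(\xi)A_\nu+O(\mu\rho^{-2}).\end{aligned}$$

They also give $E_k|\Delta w|=O(\rho^{-1})$, and $E_k|\Delta w|^j=O(\mu\rho^{-1})$ for each integer $j\ge2$.

We have $|\nabla^jG|\le C(1+\rho)^{d-j}$ for $1\le j\le3$. Large increments are controlled by the inequality

$$(1+|w+v|)^l\le(1+|w|)^l(1+|v|)^{|l|},\qquad l\in R.\tag{A.4}$$

The remainder in the second order Taylor expansion of $\Delta G$ is thus at most $C\rho^{d-3}|\Delta w|^3(1+|\Delta w|)^{|d-3|}$. Consequently

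$$E_k\Delta G=\mu\Big\{\sum_i\alpha_i(\xi)G_i+O(\rho^{d-4})\Big\}.\tag{A.5}$$

On polynomials modulo constants, $I-\mathcal T_p$ is triangular, with nonzero diagonal entries $1-(1-\lambda)^j$, $j\ge1$. Hence there are polynomials $\alpha_i^\#(\xi,p)$ such that

$$\alpha_i^\#-\mathcal T_p\alpha_i^\#=\alpha_i-\langle\alpha_i\rangle_p .$$

The constant on the right is identified by taking stationary averages.

Choose a smooth cutoff $H$ with values in $[0,1]$, homogeneous of degree $0$ for $\rho\ge\rho_1$, and equal to $1$ on $\mathcal C\cap\{\rho\ge\rho_1\}$. Let it vanish for $\rho\le\rho_1/2$ and outside a slightly larger cone. Define

$$\Gamma(w,\xi)=H(w)\sum_iG_i(w)\,\alpha_i^\#(\xi,P(w)).$$

The function $G_0$ has degree $d-2$ and vanishes for radial $G$, while $G_1,G_2$ have degree $d-3$. This gives the bounds on $\Gamma$, and also $|\nabla_w\Gamma|=O((1+\rho)^{d-3})$.

By (A.4), the change of $\Gamma$ due to $\Delta w$ has expectation $O(\rho^{d-4})$. In the change due to $\Delta\xi$ we replace $h(u)$ by $1_{\{u>0\}}$, with mean absolute error $O(\rho^{-1})$. Therefore

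$$E_k\Delta\Gamma=\sum_i\big(\langle\alpha_i\rangle_P-\alpha_i(\xi)\big)G_i+O(\rho^{-1}|G_0|+\rho^{d-4}).$$

Adding $\mu$ times this to (A.5) proves the first estimate. The second follows from $E_k(\Delta G)^2=O(\rho^{2d-3})$ and $E_k(\Delta\Gamma)^2=O(\rho^{2d-4})$, again by (A.4). ◇

For radial functions, homogeneity and $Aw=0$ give

$$\mathcal L\frac{\rho^d}d=\rho^{d-3}\Big\{\langle\alpha_1\rangle_PJ(\omega)+\frac\mu2\langle\alpha_2\rangle_P\big(\mathrm{tr}A(\omega)+(n+d-1)\nu^2J(\omega)\big)\Big\}.\tag{A.6}$$

For $d=0$ the left side is read as $\mathcal L\log\rho$. For each $d\ge-1$, the expression in braces lies between positive constants on $\mathcal C$.

## A.3 Convergence of the Random Equation

*Proof of Theorem 5.2(a)* Let $U_1\ge0$ be smooth. Outside the unit ball, take it homogeneous of degree $0$, equal to $y^4$ on $\mathcal C$, and at least $\delta^4$ off $\mathcal C$. Let $U_2$ be smooth and radial, equal to $\rho^{-1/2}$ outside the unit ball and at least $1$ inside it. Put $U=U_1+U_2$ and $\hat U=\hat U_1+\hat U_2$. Since $U\ge(1+\rho)^{-1/2}$, we can fix $\rho_1$ so large that $U/2\le\hat U\le2U$ everywhere.

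On $\mathcal C\cap\{\rho\ge\rho_1\}$, Lemma A.1 and (A.6) give

$$\begin{aligned}\mu^{-1}E_k\Delta\hat U_1&\le-c_0y^4\rho^{-2}+C(y^2\rho^{-3}+\rho^{-4}),\\ \mu^{-1}E_k\Delta\hat U_2&\le-c_0\rho^{-7/2}+C\rho^{-9/2}.\end{aligned}$$

The term $y^2\rho^{-3}$ is the geometric mean of $y^4\rho^{-2}$ and $\rho^{-4}$. All the positive terms can therefore be absorbed for large $\rho$. Hence there is $\eta>0$ such that

$$E_k\Delta\hat U\le-c_0\mu\,(y^4\rho^{-2}+\rho^{-7/2})\qquad\text{when }U(w_k)<\eta.\tag{A.7}$$

Let $k^*$ be the first time at which $U\ge\eta$. The process $\hat U$ stopped at $k^*$ is a nonnegative supermartingale, so

$$\Pr(k^*<\infty)\le4U(w_0)/\eta .$$

Almost surely on $\{k^*=\infty\}$, the sequence $\hat U_k$ converges and, by (A.7),

$$\sum_k\big(y_k^4\rho_k^{-2}+\rho_k^{-7/2}\big)<\infty .$$

Thus $\rho_k\to\infty$ and $y_k^4$ converges. Its limit is zero provided that $\sum\rho_k^{-2}=\infty$.

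To prove this divergence, note that $\psi$ and $u\psi$ are bounded. Hence $E_k\Delta\rho^2\le C$ in every state, and $E\rho_k^2=O(k)$. By Fatou's lemma,

$$\liminf_{N\to\infty}N^{-2}\sum_{N<k\le2N}\rho_k^2<\infty\quad\text{almost surely}.$$

The Cauchy–Schwarz inequality then shows that $\sum_{N<k\le2N}\rho_k^{-2}$ does not tend to zero.

So $\mathcal S$ occurs almost surely on $\{k^*=\infty\}$. This proves (a) when $w_0\in\mathcal C$ and $|w_0|\ge1$. For other $w_0$ the bound is trivial once $C$ is large. ◇

*Proof of Theorem 5.2(b)* The function $B(w)=E[c\,\sigma'(u)z]$ is bounded and Lipschitz. For rule (2.2),

$$E_k\Delta w=-\mu\nabla R+\mu(\theta-\Theta_k)B,\qquad E_k\Delta\Theta=\lambda(\theta-\Theta_k).$$

Put $\hat w_k=w_k-\mu\lambda^{-1}\Theta_kB(w_k)$. Then $\hat w_k-w_k=O(\mu)$, and uniformly in the state,

$$E_k\Delta\hat w=-\mu\nabla R(\hat w_k)+O(\mu\epsilon),\qquad E_k|\Delta\hat w|^2=O(\mu\epsilon).$$

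By the inequalities of Doob and Gronwall, $w_{\lfloor t/\mu\rfloor}$ converges in probability, as $\epsilon\to0$, to the solution $w(t)$ of (2.1), for each fixed $t$.

By Theorem 5.1 we can choose $t$ so that $(P(w(t))-q)^4+|w(t)|^{-1/2}$ is as small as we wish. The Markov property and part (a), with $\epsilon_0=1$, complete the proof. ◇

*Proof of Theorem 5.2(c)* We identify the limits of weighted empirical measures through the generator, as in Lamberton and Pagès (2002).

For $G$ as in Lemma A.1, let $N_K$ be the sum of $\Delta\hat G-E_k\Delta\hat G$ over those $k<K$ with $w_k\in\mathcal C$ and $\rho_k\ge\rho_1$. This is a martingale, and on $\mathcal S$ only finitely many terms are omitted. If $Q_K$ is the sum of its conditional variances, then almost surely

$$N_K=O(1+Q_K^{3/5}).\tag{A.8}$$

Indeed, $\sum\Delta N_k/(1+Q_{k+1})^{3/5}$ is bounded in $L^2$ and so converges. Summation by parts gives (A.8).

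We now work on $\mathcal S$. First take $G=\log\rho$, smoothed near the origin. Here $Q_K=O(1+\tau_K)$. Lemma A.1, (A.6) and (A.8) place $\log\rho_K$ between two positive multiples of $\tau_K$, up to $O(1+\tau_K^{3/5})$. Thus $\tau_K\to\infty$, and $\tau_K$ has the order of $\log\rho_K$.

Next let $g\in C^\infty(M)$. Take $G=\tilde g$ on $\mathcal C\cap\{\rho\geq1\}$, extended smoothly and with degree $0$ outside the unit ball. Then $G_0=0$ on $\mathcal C$, and

$$\mathcal LG=\rho^{-3}\{Lg(\Pi w)+O(|y|)\}.$$

The function $\hat G$ is bounded, and again $Q_K=O(1+\tau_K)$. Summing the increments gives

$$\sum_{k<K}\rho_k^{-3}\{Lg(\Pi w_k)+o(1)\}=O(1+\tau_K^{3/5}).$$

Almost surely this holds for a countable family of functions $g$ that is dense in $C^2(M)$. Since $|\omega_k-\Pi w_k|\to0$, every weak limit of the measures $\tau_K^{-1}\sum_{k<K}\rho_k^{-3}\delta_{\omega_k}$ is supported on $M$ and satisfies (4.7). It therefore equals $\pi_{\mu,\nu}$. ◇

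*Proof of Theorem 5.2(d)* Take $G=\rho^3$, smoothed near the origin, so that $\Gamma$ is bounded. For $\nu=0$,

$$\Delta\rho^2=2\mu u\psi+\mu^2\psi^2|z|^2,\qquad|\Delta\rho^3|\le\tfrac32(\rho+|\Delta w|)\,|\Delta\rho^2| .$$

Lemma 4.1 then improves the variance bound to $E_k(\Delta\hat G)^2=O(\rho)$. Let $\bar\rho_K=\max_{k\le K}\rho_k$. On $\mathcal S$, equations (A.6) and (A.8) give

$$\rho_K^3=3\mu\sum_{k<K}\{\kappa J(\omega_k)+\mu\gamma\,\mathrm{tr}A(\omega_k)\}+o(K)+O\big((K\bar\rho_K)^{3/5}\big).$$

This implies $\bar\rho_K^3=O(K+(K\bar\rho_K)^{3/5})$, and hence $\bar\rho_K=O(K^{1/3})$. The last error term is therefore $O(K^{4/5})$, which proves the claim. ◇
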